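\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[remark]{Example}

\def\prob{{\mathbb P}}
\def\F{{\mathbb F}}
\def\eps{\varepsilon}
\def\NC{{\sf NC}^1}
\def\val{{\rm val}}
\def\cV{{\mathcal V}}
\def\cE{{\mathcal E}}
\def\cR{{\mathcal R}}
\def\cU{{\mathcal U}}
\def\fA{{\mathfrak A}}
\def\bA{{\boldsymbol A}}
\def\bc{{\boldsymbol c}}
\def\bk{{\boldsymbol k}}
\def\bm{{\boldsymbol m}}
\def\br{{\boldsymbol r}}
\def\bu{{\boldsymbol u}}
\def\bw{{\boldsymbol w}}
\def\bx{{\boldsymbol x}}
\def\by{{\boldsymbol y}}
\def\bz{{\boldsymbol z}}
\def\btau{{\boldsymbol \tau}}
\def\bzeta{{\boldsymbol \zeta}}
\def\bomega{{\boldsymbol \omega}}

\title{Planted Motif Identification and One-Way Functions in $\NC$}
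\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known graph $H$, the motif, is planted at a random location in an Erd\H{o}s--R\'enyi graph with $n$ vertices and constant edge probability. Javadi and Montanari showed that a spectral algorithm identifies the high-degree vertices of $H$ when $H$ is spectrally balanced and its leading eigenvalue is large compared with $\sqrt n$. We prove two limits on how far this guarantee can be extended.

The first concerns finding a copy of $H$, as opposed to its vertex set. For every function $f$ computed by polynomial-size formulas, we construct a motif for which this task is equivalent to inverting $f$, under polynomial-time average-case reductions. The motif is a large clique with a few edges removed, and it meets all the hypotheses of the spectral guarantee. Consequently, some sequence of motifs is hard to find for polynomial-size circuits if and only if one-way functions exist in nonuniform $\NC$. There are also motifs that can be found in quantum polynomial time, and that are classically as hard to find as discrete logarithms.

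The second concerns the vertex set. If one-way functions exist in $\NC$, we can attach one vertex of logarithmic degree to a motif of this form so that the observed graph determines, with high probability, whether this vertex is present and where it is. Yet no polynomial-size circuit can test for it or locate it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Subgraphs with a prescribed wiring, known as motifs, are used to describe the functional units of biological and social networks \cite{Milo}. The vertices of a motif play different roles. To locate an occurrence, one has to say which vertex of the network plays which role.

We study this task in the model of Javadi and Montanari \cite{JM}. Fix a rational number $q_0\in(0,1)$, and let $H$ be a graph with at most $n$ vertices. Draw a uniformly random injection $\varphi:V(H)\to[n]$. Form a graph $G$ on $[n]$ that contains the edges $\varphi(E(H))$, and contains each other pair independently with probability $q_0$. We write $\prob_{H,n}$ for the law of $G$, and call $\varphi(V(H))$ the \emph{planted set}.

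\begin{definition}
A \emph{copy} of $H$ in $G$ is an injection $\psi:V(H)\to[n]$ with $\psi(E(H))\subseteq E(G)$. A sequence of motifs $\{H_n\}$ is \emph{hard to find} if every sequence of polynomial-size circuits, given $G\sim\prob_{H_n,n}$, outputs a copy of $H_n$ with probability $n^{-\omega(1)}$.

Two sequences of laws are \emph{strongly distinguishable} if there are tests for which both error probabilities tend to zero.
\end{definition}

A copy always exists and any copy is accepted, so the only obstacle to finding one is computational. Finding a copy is the same as finding a maximizer of the quadratic assignment problem of \cite[Section 3.2]{JM}.

The results of \cite{JM} tie efficient inference to the leading eigenvalue $\lambda_1(\bA_H)$. In particular, \cite[Theorem 4]{JM} shows that a spectral algorithm returns the planted vertices of high degree when $\lambda_1(\bA_H)$ is large compared with $\sqrt n$ and a balancedness condition holds. This leaves three questions about motifs far above the spectral threshold:
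\begin{itemize}
\item Can one efficiently find a copy of the motif, and not only its vertex set?
\item Can one efficiently identify every vertex that is statistically identifiable?
\item If not, how hard can these problems be, and which assumptions are needed to prove it?
\end{itemize}

Our results are as follows.
\begin{enumerate}
\item Section \ref{sec:copy} shows that inverting any function computed by small formulas is equivalent to finding a suitable planted motif (Theorem \ref{thm:equiv}). For fixed $\alpha\in(1/2,1)$ and $\eps\in(0,1/2)$, the motif can be taken to be a clique on $\lceil n^\alpha\rceil$ vertices, with edges removed among at most $n^\eps$ of them. Hence hard motifs exist if and only if one-way functions exist in nonuniform $\NC$ (Theorem \ref{thm:owf}).
\item Section \ref{sec:vertex} derives from the same assumption a gap between statistical and efficient inference. The gap holds both for testing between two motifs that differ by one vertex, and for exactly identifying the planted set (Theorem \ref{thm:vertex}).
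\item Appendix \ref{app:examples} checks that the motifs of Theorem \ref{thm:owf} satisfy the hypotheses of \cite[Theorem 4]{JM}. It then applies Theorem \ref{thm:equiv} to the discrete logarithm. If that problem is classically hard, this gives a planted subgraph problem with a superpolynomial quantum speedup.
\end{enumerate}

The hard motifs have asymptotically the same degrees, maximum density and leading eigenvalue as a clique that is easy to find. So, if one-way functions exist in $\NC$, the asymptotics of these features do not determine whether a copy can be found efficiently.

Our motifs are built for the purpose, and the polynomial overheads are large. The hardness concerns exact solutions, since for these motifs almost all edges and vertices are easy to find. We prove nothing about testing against the pure Erd\H{o}s--R\'enyi law, which is easy for all the motifs we construct.

\subsection{Related work}

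A planted clique of size $C\sqrt{n\log n}$ is found by sorting degrees \cite{Kucera}, and one of size $C\sqrt n$ by a spectral method \cite{AKS}. For general motifs, detection has been studied since \cite{JM} by Yu, Zadik and Zhang \cite{YZZ} and by Elimelech and Huleihel \cite{EH}. Statistical limits of recovery were obtained in \cite{MNSSZ,LPRZ}.

The closest work on efficient recovery is by Huleihel \cite{Hul}. He gives a convex relaxation for arbitrary motifs, and a lower bound against polynomials of logarithmic degree when $e(H)/v(H)$ is polynomially smaller than $\sqrt n$. Our lower bounds apply to motifs for which this ratio is polynomially larger than $\sqrt n$. They are conditional, but they hold against all polynomial-size circuits, and for finding a copy the assumption is necessary.

Conjectures on planted cliques and planted random subgraphs have been used to build cryptographic primitives \cite{JP,ABIKN,BJRZ}. Our main reduction goes in the opposite direction, from an arbitrary function in $\NC$ to a planted subgraph. One-way functions in $\NC$ were previously characterized through a time-bounded Kolmogorov complexity \cite{RS}. We know of no earlier characterization through a subgraph planted in an Erd\H{o}s--R\'enyi graph. The quantum speedups that we know of for the standard planted inference problems are polynomial, see e.g. \cite{SOKB}.

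Inside the planted set, our problem is to align a known graph with a relabeled random subgraph of itself. Without noise this is graph isomorphism, which takes quasipolynomial time \cite{Babai}. O'Donnell, Wright, Wu and Zhou \cite{OWWZ} proved that robust isomorphism is hard under Feige's random 3XOR hypothesis. Their reduction chooses both graphs. Here the perturbation consists of independent edge deletions, which the reduction cannot choose.

The proof combines several known tools. Linear equations are encoded in graph automorphisms in the manner of Cai, F\"urer and Immerman \cite{CFI}. We use Barrington's programs \cite{Barrington} with Kilian's randomization \cite{Kilian,FKN}, and Shamir's secret sharing \cite{Shamir}. The idea of sharing the default messages of absent parties among the present ones comes from the ad hoc protocols of Beimel, Ishai and Kushilevitz \cite{BIK}. The use of binomial anti-concentration, to turn erasures of symbols into the erasure of a whole string, follows Agrawal et al.\ \cite{AIK+}. Our contribution is a protocol of this kind that is carried out by the relabeling and the edge noise alone, starting from one fixed graph.

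\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and use boldface for vectors and matrices. A graph $F$ has $v(F)$ vertices, $e(F)$ edges and adjacency matrix $\bA_F$. For $k\ge v(F)$, the graph $K_k-F$ is the complete graph on $k$ vertices with the edges of one copy of $F$ deleted.

Constants $C,c>0$ depend only on $q_0$ and may change from line to line. Circuits are nonuniform, so they may depend on $H_n$. Randomized algorithms may draw uniform integers from any range. Replacing these draws by fair coins changes probabilities by an exponentially small amount.

\section{Computational limits on finding a copy}
\label{sec:copy}

We first fix the class of functions that we encode.

\begin{definition}
A function $f:\{0,1\}^s\to\{0,1\}^s$ has \emph{size} $s$ if each output bit is given by a Boolean formula with at most $s$ leaves. An algorithm \emph{inverts} $f$ with probability $\eta$ if, given $f(\bx)$ for uniform $\bx$, it returns a preimage with probability $\eta$.

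We say that \emph{one-way functions exist in $\NC$} if there are functions $f_s$ of size $s$ that every sequence of polynomial-size circuits inverts with probability $s^{-\omega(1)}$.
\end{definition}

Any function with polynomial-size formulas takes this form after adding unused inputs and constant outputs. The assumption follows, for instance, from the hardness of factoring or of discrete logarithms \cite{AIK}.

\begin{theorem}\label{thm:equiv}
There are a constant $C=C(q_0)$ and a deterministic polynomial-time algorithm with the following property. Given the formulas of a function $f$ of size $s\ge C$, it outputs a graph $F$ with $s\le v(F)\le s^C$. Let $H=K_k-F$, where
\begin{align}\label{eq:range}
C\max\big(v(F),\sqrt{n\log n}\big)\le k\le n\,.
\end{align}
\begin{enumerate}[(a)]
\item If an algorithm finds a copy of $H$ in $G\sim\prob_{H,n}$ with probability $\eta$, then one call to it suffices to invert $f$ with probability at least $\eta-e^{-s}$.
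\item If an algorithm inverts $f$ with probability $1-\eta$, then $s^4$ calls to it suffice to find a copy of $H$ in $G\sim\prob_{H,n}$ with probability at least $1-s^4\eta-C/s$.
\end{enumerate}
Both reductions are randomized and run in time polynomial in $n$.
\end{theorem}

The next theorem identifies the exact assumption under which hard motifs exist.

\begin{theorem}\label{thm:owf}
Fix $\alpha\in(1/2,1)$ and $\eps\in(0,1/2)$. The following are equivalent.
\begin{enumerate}[(i)]
\item One-way functions exist in $\NC$.
\item Some sequence of motifs is hard to find.
\item Some sequence $H_n=K_{\lceil n^\alpha\rceil}-F_n$ with $v(F_n)\le n^\eps$ is hard to find.
\end{enumerate}
\end{theorem}

\begin{remark}
The difficulty in Theorem \ref{thm:equiv} is that $H$ depends on $f$ only, so the input $\bx$ has to be chosen by the noise. We use many parties, each holding a few possible messages. Seeing exactly one message from each party reveals $f(\bx)$ and nothing more. If messages were erased independently, the chance of this would be exponentially small. Threshold sharing makes it happen as soon as one binomial count takes one prescribed value, which has inverse polynomial probability. We then repeat the construction polynomially many times.
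\end{remark}

\begin{remark}
A hard motif of the form (iii) is easy to obtain if one assumes that planted cliques are hard to find: take $F=K_m-K_\ell$, so that $G$ contains an instance of the planted clique problem on $m$ vertices. Theorem \ref{thm:owf} replaces this assumption by the weakest possible one. Moreover, planted cliques can be found in quasipolynomial time, whereas Theorem \ref{thm:equiv} transfers hardness up to $\exp(n^{\Omega(1)})$, see Example \ref{ex:subexp}.
\end{remark}

\section{The case of one additional vertex}
\label{sec:vertex}

It is observed in \cite{JM} that a vertex attached to a large clique by a single edge cannot be identified. The reason there is statistical. The following theorem gives a vertex for which the reason is computational.

\begin{theorem}\label{thm:vertex}
Fix $\alpha\in(1/2,1)$ and $\eps\in(0,1/2)$, and assume that one-way functions exist in $\NC$. Then, for large $n$, there are motifs $H_n=K_{\lceil n^\alpha\rceil}-F_n$ with $v(F_n)\le n^\eps$, and motifs $H_n^+$ obtained from $H_n$ by adding one vertex of degree $\lceil 2\log n/\log(1/q_0)\rceil$, such that the following hold.
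\begin{enumerate}
\item The laws $\prob_{H_n,n}$ and $\prob_{H_n^+,n}$ are strongly distinguishable. Under $\prob_{H_n^+,n}$, some estimator equals the planted set with probability tending to one.
\item For tests between these laws computed by polynomial-size circuits, the sum of the two error probabilities tends to one. Under $\prob_{H_n^+,n}$, polynomial-size circuits output the planted set with probability tending to zero.
\end{enumerate}
\end{theorem}

\begin{remark}
The spectral algorithm of \cite{JM} identifies the planted set of $H_n$ exactly (Example \ref{ex:balanced}), and $\lambda_1(\bA_{H_n^+})\sim n^\alpha$. Thus, under the assumption of Theorem \ref{thm:vertex}, no condition $\lambda_1(\bA_H)\ge n^{\alpha}$ with $\alpha<1$ ensures that a statistically identifiable planted set can be identified efficiently.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ABIKN} D. Abram, A. Beimel, Y. Ishai, E. Kushilevitz and V. Narayanan, \emph{Cryptography from planted graphs: security with logarithmic-size messages}, TCC 2023.
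\bibitem{AIK+} S. Agrawal, Y. Ishai, E. Kushilevitz, V. Narayanan, M. Prabhakaran, V. Prabhakaran and A. Rosen, \emph{Cryptography from one-way communication: on completeness of finite channels}, ASIACRYPT 2020.
\bibitem{AKS} N. Alon, M. Krivelevich and B. Sudakov, \emph{Finding a large hidden clique in a random graph}, Random Structures Algorithms 13 (1998).
\bibitem{AIK} B. Applebaum, Y. Ishai and E. Kushilevitz, \emph{Cryptography in ${\sf NC}^0$}, SIAM J. Comput. 36 (2006).
\bibitem{Babai} L. Babai, \emph{Graph isomorphism in quasipolynomial time}, STOC 2016.
\bibitem{Barrington} D. A. Barrington, \emph{Bounded-width polynomial-size branching programs recognize exactly those languages in $\NC$}, J. Comput. System Sci. 38 (1989).
\bibitem{BCH} P. Beame, S. Cook and H. J. Hoover, \emph{Log depth circuits for division and related problems}, SIAM J. Comput. 15 (1986).
\bibitem{BIK} A. Beimel, Y. Ishai and E. Kushilevitz, \emph{Ad hoc PSM protocols: secure computation without coordination}, EUROCRYPT 2017.
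\bibitem{BJRZ} A. Bogdanov, C. Jones, A. Rosen and I. Zadik, \emph{Low-degree security of the planted random subgraph problem}, arXiv:2409.16227.
\bibitem{CFI} J.-Y. Cai, M. F\"urer and N. Immerman, \emph{An optimal lower bound on the number of variables for graph identification}, Combinatorica 12 (1992).
\bibitem{EH} D. Elimelech and W. Huleihel, \emph{Detecting arbitrary planted subgraphs in random graphs}, arXiv:2503.19069.
\bibitem{FKN} U. Feige, J. Kilian and M. Naor, \emph{A minimal model for secure computation}, STOC 1994.
\bibitem{HRV} I. Haitner, O. Reingold and S. Vadhan, \emph{Efficiency improvements in constructing pseudorandom generators from one-way functions}, SIAM J. Comput. 42 (2013).
\bibitem{Hul} W. Huleihel, \emph{Recovery of planted subgraphs}, arXiv:2607.00897.
\bibitem{JM} H. Javadi and A. Montanari, \emph{A statistical model for motifs detection}, arXiv:1511.05254.
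\bibitem{JP} A. Juels and M. Peinado, \emph{Hiding cliques for cryptographic security}, Des. Codes Cryptogr. 20 (2000).
\bibitem{Kilian} J. Kilian, \emph{Founding cryptography on oblivious transfer}, STOC 1988.
\bibitem{Kucera} L. Ku\v{c}era, \emph{Expected complexity of graph partitioning problems}, Discrete Appl. Math. 57 (1995).
\bibitem{LPRZ} D. Lee, F. Pernice, A. Rajaraman and I. Zadik, \emph{The fundamental limits of recovering planted subgraphs}, arXiv:2503.15723.
\bibitem{Milo} R. Milo, S. Shen-Orr, S. Itzkovitz, N. Kashtan, D. Chklovskii and U. Alon, \emph{Network motifs: simple building blocks of complex networks}, Science 298 (2002).
\bibitem{MNSSZ} E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun and I. Zadik, \emph{Sharp thresholds in inference of planted subgraphs}, arXiv:2302.14830.
\bibitem{OWWZ} R. O'Donnell, J. Wright, C. Wu and Y. Zhou, \emph{Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs}, arXiv:1401.2436.
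\bibitem{RS} H. Ren and R. Santhanam, \emph{Hardness of KT characterizes parallel cryptography}, CCC 2021.
\bibitem{SOKB} A. Schmidhuber, R. O'Donnell, R. Kothari and R. Babbush, \emph{Quartic quantum speedups for planted inference}, arXiv:2406.19378.
\bibitem{Shamir} A. Shamir, \emph{How to share a secret}, Comm. ACM 22 (1979).
\bibitem{Shor} P. Shor, \emph{Polynomial-time algorithms for prime factorization and discrete logarithms on a quantum computer}, SIAM J. Comput. 26 (1997).
\bibitem{YZZ} X. Yu, I. Zadik and P. Zhang, \emph{Counting stars is constant-degree optimal for detecting any planted subgraph}, COLT 2024.
\end{thebibliography}

\appendix

\section{Examples}
\label{app:examples}

\begin{example}\label{ex:balanced}
Let $H=K_k-F$ with $k=\lceil n^\alpha\rceil$ and $v(F)\le n^\eps$, as in Theorem \ref{thm:owf}. Theorem 4 of \cite{JM} asks that $k=o(n)$. It also asks that, after any one vertex is deleted, the adjacency matrix $\bA$ has a constant relative spectral gap, a leading unit eigenvector with entries $\Omega(k^{-1/2})$, and a leading eigenvalue exceeding a suitable multiple of $\sqrt n$.

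Here $\bA$ differs from the all-ones matrix by a matrix of norm at most $v(F)=o(k)$. Hence $\lambda_1\sim k\gg\sqrt n$, and all other eigenvalues are $o(k)$. The nonnegative leading unit eigenvector $\bx$ satisfies $\|\bx\|_1^2\ge\lambda_1$ and $\lambda_1x_i\ge\|\bx\|_1-\sqrt{v(F)}$. Therefore $x_i\ge(1-o(1))/\sqrt k$. All degrees are $(1-o(1))k$, so every vertex is significant in the sense of \cite{JM}, and their algorithm returns the planted set with high probability.
\end{example}

\begin{example}
Let $p$ be an $m$-bit prime, let $g$ generate $\F_p^*$, and set $f(x)=g^x \bmod p$ for $0\le x<2^{2m}$. This is a product of constants selected by the bits of $x$, reduced modulo $p$. By \cite{BCH} it can be padded to size $s=m^{O(1)}$. Take $H$ from Theorem \ref{thm:equiv}, with $n=m^{O(1)}$.

Shor's algorithm \cite{Shor}, with repetition, inverts $f$ with exponentially small error. By part (b), a copy of $H$ can be found in quantum polynomial time with probability $1-o(1)$. By part (a), a classical polynomial-time algorithm that finds a copy with probability $n^{-O(1)}$ inverts $f$ with probability $m^{-O(1)}$. Multiplying the input by random powers of $g$, it would then compute every discrete logarithm modulo $p$ in randomized polynomial time.
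\end{example}

\begin{example}\label{ex:subexp}
Suppose that, for some $a\in(0,1)$, circuits of size $\exp(s^a)$ invert $f_s$ with probability at most $\exp(-s^a)$. Apply Theorem \ref{thm:equiv}(a) with $s=\lfloor n^{\eps/C}\rfloor$ and $k=\lceil n^\alpha\rceil$. For some $a'>0$ and large $n$, circuits of size $\exp(n^{a'})$ then find a copy with probability at most $\exp(-n^{a'})$.
\end{example}

\section{Proofs: From linear schemes to motifs}
\label{app:scheme}

We start with an erasure decoding problem that can be written as a planted motif problem.

\begin{definition}
A \emph{scheme} over a finite field $\F$ consists of the following.
\begin{enumerate}[(i)]
\item A circuit with node set $\cV$. Each node is a \emph{data input}, a \emph{random input}, or a \emph{gate} $v=a_1v_1+a_2v_2$, with $a_1,a_2\in\F$ and $v_1,v_2$ earlier nodes. Some nodes are \emph{outputs}. Each data input $v$ has a prescribed value ${\sf d}(v)\in\F$.
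\item Disjoint finite sets $X_1,X_2,\dots$, and a partition of $\cV$ into \emph{families}. Each family is indexed by a product of distinct sets $X_i$, where the empty product gives a single node.
\end{enumerate}
The group $\Sigma=\prod_i{\rm Sym}(X_i)$ acts on $\cV$ through the indices. We require this action to preserve the types of nodes and the set of outputs, and to send each gate $v=a_1v_1+a_2v_2$ to the gate $\sigma v=a_1(\sigma v_1)+a_2(\sigma v_2)$. It need not preserve ${\sf d}$. The \emph{size} of the scheme is $Z=|\cV|+|\F|+\sum_i|X_i|$.
\end{definition}

Let $\val_{\sigma,\br}(v)$ be the value of $v$ when each data input $v'$ carries ${\sf d}(\sigma^{-1}v')$ and the random inputs carry $\br$. Draw $\sigma$ and $\br$ uniformly, and let each output \emph{survive} independently with probability $1-q_0$. The \emph{word} $\by$ is the list of surviving outputs together with their values. To \emph{decode} $\by$ is to find any $(\sigma',\br')$ that gives these outputs the same values.

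\begin{lemma}\label{lem:graph}
From a scheme of size $Z\ge C$, one can compute in polynomial time a graph $F$ with $Z\le v(F)\le Z^C$ and the following property. Let $H=K_k-F$, with $k$ as in \eqref{eq:range}.
\begin{enumerate}[(a)]
\item An algorithm that finds a copy under $\prob_{H,n}$ with probability $\eta$ yields one that decodes with probability at least $\eta-e^{-cZ}$.
\item An algorithm that decodes with probability $\eta$ yields one that finds a copy with probability at least $\eta-e^{-cZ}-1/n$.
\end{enumerate}
Each reduction makes one call and runs in time polynomial in $n$.
\end{lemma}

\begin{proof}
\emph{Step 1: a relational structure.} The universe of the structure $\fA$ consists of a point $*$, the sets $X_i$, and $\cV\times\F$. Its relations are:
\begin{enumerate}[(R1)]
\item the unary relations $\{*\}$, each $X_i$, the set ${\mathcal F}\times\F$ for each family ${\mathcal F}$, and $\{(v,0):v\text{ a data input}\}$;
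\item the pairs $((v,x),\xi)$, where $\xi$ is one of the indices of $v$;
\item for each $b\in\F$, the relation formed by all pairs $((v,x),(v,x+b))$;
\item the triples $((v_1,x_1),(v_2,x_2),(v,a_1x_1+a_2x_2))$, over all gates $v=a_1v_1+a_2v_2$ and all $x_1,x_2\in\F$.
\end{enumerate}
By (R1), an automorphism fixes $*$ and acts on the sets $X_i$ as some $\sigma\in\Sigma$. By (R1) and (R2), it maps $\{v\}\times\F$ onto $\{\sigma v\}\times\F$. By (R3), it has the form $(v,x)\mapsto(\sigma v,x+b_{\sigma v})$. By (R1) and (R4), the shifts $b_v$ vanish on data inputs and satisfy the gate equations. They are therefore determined by their values $\br$ on the random inputs. Conversely, each pair $(\sigma,\br)$ defines an automorphism $\gamma_{\sigma,\br}$ in this way.

Define the set of \emph{marks} $M=\{(v,\val_{{\rm id},0}(v)):v\text{ an output}\}$. Since $\val_{{\rm id},0}(v)=\val_{\sigma,0}(\sigma v)$, linearity gives
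\begin{align}\label{eq:marks}
\gamma_{\sigma,\br}(M)=\big\{(v,\val_{\sigma,\br}(v)):v\text{ an output}\big\}\,.
\end{align}
We identify a word $\by$ with the corresponding subset of $\cV\times\F$. By \eqref{eq:marks}, decoding $\by$ is the same as finding an automorphism that maps $\by$ into $M$.

An isomorphism from a relabeled copy of $\fA$ to $\fA$ can be found in polynomial time. Choose any bijection for each $X_i$; this names the sets $\{v\}\times\F$. Choose any zero for each random input, propagate the zeros through (R4), and name the remaining points by (R3). All such choices are valid, by the description of the automorphisms.

\medskip\noindent\emph{Step 2: the graph.} Take a vertex of color $1$ for each element of $\fA$. For each tuple in the $j$-th relation, add a vertex of color $j+4$. Join it to the $i$-th entry of the tuple through a new vertex of color $i+1$, for each $i$. Now attach $j+1$ leaves to every vertex of color $j$, and forget the colors. Call the result $B$.

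The colors, and hence $\fA$, can be read off from $B$. Automorphisms of $B$ restrict to automorphisms of $\fA$, and isomorphisms between copies of $\fA$ extend efficiently to the copies of $B$. Also, $B$ has no isolated vertex and $Z\le v(B)\le Z^{O(1)}$.

Let $B^\circ$ be obtained by replacing every edge of $B$ with $v(B)$ internally disjoint paths of length two. Let $F$ be $B^\circ$ together with an edge from $*$ to each mark. We regard these as graphs on $V(H)$ by adding isolated vertices. Every automorphism of $B$ extends to $B^\circ$.

For $M'\subseteq\cV\times\F$, let $F(M')$ be the random graph that keeps each edge of $B^\circ$ independently with probability $1-q_0$, and joins $*$ to all of $M'$. Under $\prob_{H,n}$, the non-edges of $G$ inside the planted set $S$ form $\varphi(F(M'))$, where $M'$ keeps each mark independently with probability $1-q_0$.

\medskip\noindent\emph{Step 3: three likely events.} Let $\cE_1$ be the event that at least three complete paths remain for every edge of $B$. It is independent of $M'$, and fails with probability at most $v(B)^2e^{-cv(B)}$.

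Let $\cE_2$ be the event that every copy of $H$ in $G$ has image $S$. Consider a $k$-set $S'$ with $p=|S'\setminus S|\ge1$. At least $p(k-1)/2$ pairs in $S'$ meet $S'\setminus S$, and each is independently a non-edge with probability $1-q_0$. If $S'$ carries a copy, then at most $p\,v(F)$ of them are non-edges. By \eqref{eq:range} and the Chernoff bound, this has probability at most $e^{-cpk}$. There are at most $n^{2p}$ such sets. Summing over $p$, we see that $\cE_1\cap\cE_2$ fails with probability at most $e^{-cZ}$.

Let $\cE_3$ be the event that $S$ consists of the $k$ vertices of largest degree. Expected degrees in $S$ exceed those outside $S$ by at least $(1-q_0)(k-v(F))$. By \eqref{eq:range} and Hoeffding's inequality, $\cE_3$ fails with probability at most $1/n$.

\medskip\noindent\emph{Step 4: copies and automorphisms.} Assume $\cE_1$. In both $F$ and $F(M')$, the set $V(B)$ consists exactly of the vertices of degree at least three. Two of these vertices are adjacent in $B$ if and only if they have a common neighbor outside $V(B)$.

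Let $\chi$ be a permutation of $V(H)$ with $\chi(F(M'))\subseteq F$. By the degree criterion, $\chi$ maps $V(B)$ into itself, and hence onto itself. By the adjacency criterion, it maps $E(B)$ into itself, and hence onto itself. So $\chi$ restricts to an automorphism of $B$. It fixes $*$, and therefore maps $M'$ into $M$. Conversely, an automorphism of $B$ that maps $M'$ into $M$ extends to such a $\chi$.

\medskip\noindent\emph{Step 5: proof of (a).} Given $\by$, draw a uniform injection $\varphi$. Let $\cR(\by)$ be the graph whose non-edges inside $S=\varphi(V(H))$ are $\varphi(F(\by))$, and whose other pairs are edges independently with probability $q_0$. Let $\gamma$ be an extension of $\gamma_{\sigma,\br}$ to $B^\circ$. By \eqref{eq:marks},
\begin{align}\label{eq:simulate}
\cR(\by)\sim\prob_{H,n}\,,\quad\text{with planted injection }\varphi\circ\gamma\,.
\end{align}
Suppose that we find a copy $\psi$ and that $\cE_1\cap\cE_2$ holds. Then $\chi=\psi^{-1}\circ\varphi$ maps $F(\by)$ into $F$. By Step 4, it decodes $\by$.

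\medskip\noindent\emph{Step 6: proof of (b).} By $\cE_3$ we may assume that $S$ is given, at a cost of $1/n$ in probability. On $\cE_1$, we read off the relabeled copy of $B$ and the surviving marks. We compute an isomorphism from this copy to $B$, and compose it with an extension of a uniformly random automorphism of $\fA$. Call the result $\iota$.

On $\fA$, the map $\iota\circ\varphi$ is a uniform automorphism, independent of $M'$. So the image $\by$ of the surviving marks under $\iota$ has the law of a word. Decoding $\by$ gives an isomorphism from the copy of $B$ to $B$ that sends the surviving marks into $M$.

By Step 4, this isomorphism extends to a bijection $S\to V(H)$ that sends non-edges to edges of $F$. There are no non-edges among the vertices of $S$ that remain to be placed. Each of them therefore has its own list of admissible images, and bipartite matching finds an extension. Its inverse is a copy of $H$.
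\end{proof}

\section{Proofs: Finding a copy}
\label{app:copy}

We use two standard linear operations. To \emph{split} $x\in\F$ into $h$ summands, draw $h$ elements uniformly subject to having sum $x$. Any fewer than $h$ of them are uniform, whatever $x$ is. To \emph{share} $x$ with threshold $t$, draw a uniform polynomial of degree less than $t$ with constant term $x$, and evaluate it at distinct nonzero points \cite{Shamir}. Any $t$ shares determine $x$, and any fewer are uniform, whatever $x$ is. Vectors are treated coordinatewise, and each operation uses fresh random inputs.

Fix $f$ of size $s$, with $s$ large, and put
\begin{align*}
t=s^2,\qquad R=s^4,\qquad T=s^9\,.
\end{align*}
We call the elements of $[T]$ \emph{parties}, and partition them into $s$ classes of equal size. Let $\Phi:\{0,1\}^T\to\{0,1\}^s$ return the parity of each class. Then $f\circ\Phi$ has formulas of size $s^{O(1)}$.

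Let $\varrho\in S_5$ be a fixed $5$-cycle. By Barrington's theorem \cite{Barrington}, one can compute in polynomial time a length $L=s^{O(1)}$, parties $j(o,\ell)$, and permutations $g_{o,\ell}(0),g_{o,\ell}(1)\in S_5$, for $o\in[s]$ and $\ell\in[L]$, such that
\begin{align*}
g_{o,L}(w_{j(o,L)})\cdots g_{o,1}(w_{j(o,1)})=\varrho^{f_o(\Phi(\bw))}\qquad\text{for all }\bw\in\{0,1\}^T.
\end{align*}
By adding identity steps, we assume that every party occurs in the product for every $o$.

Let $\pi=(\pi_{o,\ell})_{o\in[s],\,0\le\ell\le L}$ range over arrays in $S_5$ with $\pi_{o,0}=\pi_{o,L}={\rm id}$. For a party $j$ and a bit $b$, let $\mu_j^\pi(b)$ be the list of the $5\times5$ permutation matrices of $\pi_{o,\ell}\,g_{o,\ell}(b)\,\pi_{o,\ell-1}^{-1}$, over all $(o,\ell)$ with $j(o,\ell)=j$.

\begin{lemma}[\cite{Kilian}]\label{lem:kilian}
For each $\bw$, the map $\pi\mapsto(\mu_j^\pi(w_j))_{j\in[T]}$ is a bijection onto the arrays $(g'_{o,\ell})$ in $S_5$ that satisfy $g'_{o,L}\cdots g'_{o,1}=\varrho^{f_o(\Phi(\bw))}$ for all $o$. Its inverse is computable in polynomial time.
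\end{lemma}
\begin{proof}
The products telescope. Conversely, we must have $\pi_{o,\ell}=g'_{o,\ell}\,\pi_{o,\ell-1}\,g_{o,\ell}(w_{j(o,\ell)})^{-1}$. The condition on the product says exactly that this recursion ends with $\pi_{o,L}={\rm id}$.
\end{proof}

\subsection{Construction of a block}

Set $E=75sL$. Let $h$ be the least integer such that $\delta:=(1-q_0)^h\le s^{-6}E^{-2}$, and put
\begin{align*}
N=\lceil s/\delta\rceil,\qquad W=\big(s^5\,T^2(N+s)\big)^2.
\end{align*}
Let $\nu$ be the least integer such that
\begin{align*}
\theta:=\prob\big({\rm Bin}(W,1-q_0)>\nu\big)\le \frac{t}{2T}\,.
\end{align*}
Let $\F$ be the smallest field of characteristic two with more than $W$ elements. The numbers $E,h,N,W,\nu$ and $|\F|$ are all $s^{O(1)}$, and they are computable in polynomial time.

A block also takes an integer $0\le d\le s$, an additive map $\Lambda:\F_2^s\to\F^d$, and a vector $\bz\in\F^d$ supplied from outside the block. These are needed only for Theorem \ref{thm:vertex}. For Theorem \ref{thm:equiv} we take $d=0$.

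Each party $j$ has three \emph{slots} $a=(j,\beta)$, with $\beta\in\{0,1,\perp\}$. Let $\sigma=(\bu,\pi)$ with $\bu\in\{0,1\}^T$. Give each slot a \emph{bit} and a \emph{message}:
\begin{align*}
b_{(j,\beta)}=\beta\oplus u_j\quad(\beta=0,1),\qquad b_{(j,\perp)}=0,\qquad \bm_{(j,\beta)}=\mu_j^\pi(b_{(j,\beta)})\,.
\end{align*}
The data inputs are the bits and the $E$ entries of the messages, viewed as elements of $\{0,1\}\subseteq\F$.

Each slot $a$ has a \emph{key} $\bk_a\in\F^N$ made of random inputs. Split $\bz$ into summands $\bzeta_1,\dots,\bzeta_T$. The \emph{tag} of a slot $a$ of party $j$ is $\btau_a=\bzeta_j+b_a\,\Lambda\Phi({\boldsymbol e}_j)$, where ${\boldsymbol e}_j$ is the $j$-th unit vector. The rest of the circuit has three parts.
\begin{enumerate}
\item \emph{Locks.} For each slot $a$, each entry $e$ of $\bm_a$ and each $i\in[N]$, split $m_{a,e}+k_{a,i}$ into $h$ summands. These summands are outputs, and form the lock $(a,e,i)$.
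\item \emph{Shares.} For each party $j$, share $(\bk_{(j,\perp)},\btau_{(j,\perp)})$ with threshold $t$ among the other $T-1$ parties.
\item \emph{Switches.} For each slot $a=(j,\beta)$ with $\beta\ne\perp$, the \emph{payload} consists of $(\bk_a,\btau_a)$ and all the shares given to party $j$. It has length $D=T(N+d)$. Form the polynomial of degree less than $\nu+D$ whose lowest $\nu$ coefficients are fresh random inputs, and whose other coefficients are the payload. Its values at $W$ fixed distinct points are outputs, and form the switch $a$.
\end{enumerate}

This is a scheme of size $s^{O(1)}$. Its sets $X_i$ are one copy of $\{0,1\}$ for each party, and one copy of $[5]$ for each $(o,\ell)$ with $0<\ell<L$. The prescribed data are those for $\sigma={\rm id}$. The element $(\bu,\pi)$ exchanges the slots $(j,0)$ and $(j,1)$ when $u_j=1$. It permutes the rows and columns of each matrix at step $(o,\ell)$ by $\pi_{o,\ell}$ and $\pi_{o,\ell-1}$. This produces exactly the data displayed above.

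The nodes of a lock are indexed like its message entry. The nodes for the bit, key, tag and switch of a slot $(j,\beta)$ with $\beta\ne\perp$ are indexed by $\beta$. All remaining nodes other than message entries are fixed by $\Sigma$. Since we use the same subcircuit for all values of the indices, $\Sigma$ preserves the circuit.

\subsection{What a block reveals}

A switch, and its slot, is \emph{open} if more than $\nu$ of its outputs survive. A lock is \emph{complete} if all its outputs survive. The block is \emph{regular} if:
\begin{enumerate}[(i)]
\item every open switch has at least $\nu+D$ surviving outputs;
\item no party has two open slots;
\item every class contains a party with an open slot;
\item for each $(a,e)$ some lock $(a,e,i)$ is complete, and for each $(a,i)$ at most one is.
\end{enumerate}
Let $J$ be the set of parties with an open slot. A regular block is \emph{low}, \emph{critical} or \emph{high} according as $|J|<t$, $|J|=t$ or $|J|>t$. These notions depend only on which outputs survive.

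\begin{lemma}\label{lem:prob}
A block is regular with probability $1-O(s^{-5})$, and critical with probability at least $c/s$.
\end{lemma}
\begin{proof}
Every atom of ${\rm Bin}(W,1-q_0)$ is at most $C/\sqrt W$. Hence (i) fails with probability at most $2TD\cdot C/\sqrt W=O(s^{-5})$. By the minimality of $\nu$, the same bound on atoms gives $2T\theta=t-o(1)$.

Condition (ii) fails with probability at most $T\theta^2\le s^{-5}$. Condition (iii) fails with probability at most $s(1-\theta)^{2T/s}\le se^{-s+1}$. Condition (iv) fails with probability at most
\begin{align*}
E(1-\delta)^N+NE^2\delta^2\le Ee^{-s}+2s^{-5}.
\end{align*}
The number of open slots is ${\rm Bin}(2T,\theta)$, with mean $t-o(1)$. By Stirling's formula it equals $t$ with probability $(1+o(1))/\sqrt{2\pi t}$. As $t=s^2$, the second claim follows.
\end{proof}

In a regular block, let $\cU$ consist of the open slots and the slots $(j,\perp)$ with $|J\setminus\{j\}|\ge t$. In a low block, $\cU$ contains only the open slots. In a high block, it also contains every $(j,\perp)$. In a critical block, it contains \emph{exactly one slot of each party}.

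\begin{lemma}\label{lem:view}
Fix a set of surviving outputs for which the block is regular, and let $\Omega=(\bm_a,\btau_a)_{a\in\cU}$. Then $\Omega$ can be computed from the word in polynomial time. Conditionally on $\sigma$ and $(\bzeta_j)_j$, the law of the word depends only on $\Omega$, and can be sampled from $\Omega$ in polynomial time.
\end{lemma}
\begin{proof}
By (i), interpolation recovers the payloads of the open switches. These contain $|J\setminus\{j\}|$ shares of $(\bk_{(j,\perp)},\btau_{(j,\perp)})$. We thus obtain $(\bk_a,\btau_a)$ for all $a\in\cU$. By (iv), the complete locks then give $\bm_a$.

For the second claim, condition first on all keys as well. A switch that is not open shows at most $\nu$ values. These are uniform whatever its payload, because of its $\nu$ random coefficients. If $(j,\perp)\notin\cU$, the open payloads contain fewer than $t$ of its shares, and these are uniform too. So the law of the surviving switch outputs depends only on $(\bk_a,\btau_a)_{a\in\cU}$.

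The surviving outputs of an incomplete lock are uniform. A complete lock is a random splitting of $m_{a,e}+k_{a,i}$. Now average over the keys of the slots $a\notin\cU$. These keys do not affect the law of the switch outputs, and by (iv) each of their coordinates occurs in at most one complete lock. The complete locks of these slots are therefore uniform and independent of the rest of the word.

It follows that the law of the word does not change if we replace $\bm_a$ and $\btau_a$ by zero for all $a\notin\cU$. Running the locks, shares and switches on these modified values, with fresh keys, gives the sampler.
\end{proof}

In a critical block, let $w_j$ be the bit of the slot of party $j$ that lies in $\cU$, and define $\bx(\sigma)=\Phi(\bw)$.

\begin{lemma}\label{lem:cases}
Fix $\bz$ and a set of surviving outputs for which the block is regular.
\begin{enumerate}[(a)]
\item In a low block, the law of the word does not depend on $\bz$. In a high block, the word determines $\bz$.
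\item In a critical block, $\bx=\bx(\sigma)$ is uniform. The pair $(f(\bx),\bz+\Lambda\bx)$ can be computed from the word. Conditionally on $\bx$, the word can be sampled from this pair alone.
\item Let $d=0$. The word of a low or high block can be decoded. The word of a critical block can be decoded given any preimage of $f(\bx)$.
\end{enumerate}
All these procedures run in polynomial time.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:view}, it suffices to consider $\Omega$.

(a) In a low block, the tags in $\Omega$ involve distinct summands $\bzeta_j$, fewer than $T$ in number. They are therefore uniform given $\sigma$. In a high block, $\bz=\sum_j\btau_{(j,\perp)}$.

(b) The bits $w_j$ are independent and uniform for $j\in J$, and zero otherwise. By (iii), $\bx$ is uniform. Now condition on $\bu$. By Lemma \ref{lem:kilian}, the messages in $\Omega$ form a uniform array with products $\varrho^{f_o(\bx)}$. Independently, the tags are uniform subject to having sum $\bz+\Lambda\Phi(\bw)=\bz+\Lambda\bx$.

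(c) It is enough to find $\sigma'=(\bu',\pi')$ that gives the observed messages $(\bm_a)_{a\in\cU}$. Indeed, by Lemma \ref{lem:view} the word then has positive probability under $\sigma'$. So the linear equations for $\br'$ have a solution, and Gaussian elimination finds one.

In a low block, choose $\bu'$ so that all open slots have bit zero. Some party lies outside $J$, and it occurs in every product. We can therefore complete the observed messages to an array with products $\varrho^{f_o(0)}$. Lemma \ref{lem:kilian} with $\bw=0$ gives $\pi'$.

In a high block, the messages of the slots $(j,\perp)$ determine $\pi$, by Lemma \ref{lem:kilian} with $\bw=0$. Take $\pi'=\pi$. For each $j\in J$, try both values of $u'_j$ and keep one that gives the observed message.

In a critical block, let $f(\bx')=f(\bx)$. By (iii), there is $\bw'$ supported on $J$ with $\Phi(\bw')=\bx'$. Choose $\bu'$ so that the open slots have the bits $w'_j$, and take $\pi'$ from Lemma \ref{lem:kilian}.
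\end{proof}

\subsection{Proof of Theorem \ref{thm:equiv}}

Take the disjoint union of $R$ blocks with $d=0$. This is a scheme of size $Z$ with $s^9\le Z\le s^{O(1)}$. Let $F$ be the graph given by Lemma \ref{lem:graph}.

(a) We are given $f(\bx)$ for uniform $\bx$. Draw the set of surviving outputs, and abort if no block is critical. By Lemma \ref{lem:prob}, this has probability at most $(1-c/s)^R\le e^{-cs^3}$. Otherwise, sample the word of the first critical block from $f(\bx)$, using Lemma \ref{lem:cases}(b). Sample the other blocks from their definition. Given the set of surviving outputs, the resulting word has exactly the right law.

Now apply Lemma \ref{lem:graph}(a). Suppose that decoding succeeds, and let $\sigma'$ be the component of the solution in the chosen block. By Lemma \ref{lem:cases}(b) the word determines $f(\bx(\sigma'))$, so $f(\bx(\sigma'))=f(\bx)$. The success probability is at least $\eta-e^{-cZ}-e^{-cs^3}\ge\eta-e^{-s}$.

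(b) By Lemma \ref{lem:prob}, all $R$ blocks are regular with probability $1-O(1/s)$. In each critical block, compute $f(\bx)$ and call the inverter. Since $\bx$ is uniform, some call fails with probability at most $R\eta$. If none fails, Lemma \ref{lem:cases}(c) decodes every block. Lemma \ref{lem:graph}(b) and $n\ge s$ complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:owf}}

Assume (i). Apply Theorem \ref{thm:equiv} to $f_s$ with $s=\lfloor n^{\eps/C}\rfloor$. Then $v(F_n)\le n^\eps$, and $k=\lceil n^\alpha\rceil$ satisfies \eqref{eq:range} for large $n$. Suppose that polynomial-size circuits find a copy with probability $n^{-O(1)}$ for infinitely many $n$. By part (a), polynomial-size circuits then invert $f_s$ with probability $s^{-O(1)}$ for infinitely many $s$, a contradiction. This proves (iii), which clearly implies (ii).

Assume (ii), and take $V(H_n)\subseteq[n]$. Define a function $g_n$ whose input is one $3n$-bit integer for each element of $[n]$, and one for each pair. Let $\varphi(i)$ be the rank of the integer of $i$ among the first $n$ integers, with ties broken by index. The output is the graph that contains $\varphi(E(H_n))$ and every pair whose integer is less than $q_02^{3n}$.

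Comparison and counting have polynomial-size formulas, and $g_n$ composes them to constant depth. So $g_n$ can be padded to size $n^C$. On a uniform input, its output is within total variation distance $2n^22^{-3n}$ of $\prob_{H_n,n}$. Any preimage of $G$ yields a copy of $H_n$ in $G$. Hence polynomial-size circuits invert $g_n$ with probability $n^{-\omega(1)}$. For each large $s$, take the largest $n$ with $n^C\le s$ and pad $g_n$ to size $s$. This proves (i). \qed

\section{Proofs: One additional vertex}
\label{app:vertex}

We write $\approx$ between two sequences of random variables if polynomial-size circuits distinguish them with advantage smaller than every inverse polynomial. We need the following result. Its construction uses the one-way function as a black box, so it applies to nonuniform families.

\begin{theorem}[\cite{HRV}]\label{thm:hrv}
If one-way functions exist in $\NC$, then there are maps $\{0,1\}^m\to\{0,1\}^{m+1}$, computed by formulas of size $m^{O(1)}$, whose output on a uniform input is $\approx$ a uniform string.
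\end{theorem}

\subsection{Proof of Theorem \ref{thm:vertex}}

\emph{The function.} Let $m=\lfloor n^{\eps'}\rfloor$, where $\eps'>0$ is a small constant. Taking $m$ independent copies of the map in Theorem \ref{thm:hrv} gives a pseudorandom map $g$ from $m^2$ bits to $m^2+m$ bits. Its image contains at most a fraction $2^{-m}$ of all strings.

The input $\bx$ of $f$ consists of $\bomega\in\{0,1\}^m$ and, for each $i\in[m]$, strings $\xi_i\in\{0,1\}^{m^2}$ and $\xi_i'\in\{0,1\}^{m^2+m}$. The $i$-th part of the output is $g(\xi_i)$ if $\omega_i=0$, and $\xi'_i$ if $\omega_i=1$. We pad $f$ to size $s=m^{O(1)}$. Checking membership in the image of $g$ recovers $\bomega$ from $f(\bx)$, except with probability $m2^{-m}$. On the other hand, replacing each $g(\xi_i)$ by a uniform string makes the output independent of $\bomega$. Hence
\begin{align}\label{eq:hiding}
(f(\bx),\bomega)\approx(f(\bx),\bomega')\,,
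\end{align}
where $\bomega'$ is an independent uniform string.

Put $d=\lceil2\log n/\log(1/q_0)\rceil$. Let $\Lambda\bx$ be the first $d\log_2|\F|=O(\log^2n)$ bits of $\bomega$, read as an element of $\F^d$ in a fixed basis over $\F_2$.

\medskip\noindent\emph{The motifs.} Let $p_0$ and $p_+$ be the probabilities that a block is critical and high, respectively. Set $t_*=\lceil R(p_++p_0/2)\rceil$. Take random inputs $v_1,\dots,v_d$, and denote their value by $\bc\in\F^d$. Share $\bc$ with threshold $t_*$ into $\bz_1,\dots,\bz_R$. Supply $\bz_\rho$ to the $\rho$-th of $R$ otherwise disjoint blocks. The new nodes are fixed by $\Sigma$, so this is a scheme.

Let $F_n$ be given by Lemma \ref{lem:graph}. We have $v(F_n)=m^{O(1)}\le n^\eps$ if $\eps'$ is small enough. Let $k=\lceil n^\alpha\rceil$ and $H_n=K_k-F_n$. Obtain $H_n^+$ by adding a vertex adjacent to $(v_1,0),\dots,(v_d,0)$.

By Lemma \ref{lem:prob}, $Rp_0\ge cs^3$, whereas the number of blocks of any given kind has variance at most $R=s^4$. By Lemma \ref{lem:prob} and Chebyshev's inequality, with probability $1-O(1/s)$ all blocks are regular and
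\begin{align}\label{eq:window}
\#\{\text{high blocks}\}<t_*\le\#\{\text{high or critical blocks}\}\,.
\end{align}

\medskip\noindent\emph{Proof of part 1.} By Lemma \ref{lem:cases}, a high block reveals $\bz_\rho$, and a critical block reveals $(f(\bx_\rho),\bz_\rho+\Lambda\bx_\rho)$. The latter pair determines $\bz_\rho$ except with probability $m2^{-m}$. By \eqref{eq:window}, the word determines $\bc$ with probability $1-o(1)$.

Under either law, apply the first part of Step 6 in the proof of Lemma \ref{lem:graph}. The additional vertex changes degrees by at most $d$, so the $k$ largest degrees still give $S=\varphi(V(H_n))$ with high probability. We obtain an isomorphism $\iota$ and a word, whose hidden vector $\bc$ satisfies $\iota(\varphi(v_i,0))=(v_i,c_i)$. Recovering $\bc$ therefore identifies the $d$ vertices $\varphi(v_i,0)$.

A vertex outside the planted set is adjacent to all of them with probability $q_0^d\le n^{-2}$. So, with high probability, they have no common neighbor outside $S$ under $\prob_{H_n,n}$. Under $\prob_{H_n^+,n}$, with high probability the additional vertex is their only such neighbor. This gives both the test and the estimator.

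\medskip\noindent\emph{Proof of part 2.} Let $\bc'$ be an independent uniform element of $\F^d$. Fix a set of surviving outputs for which all blocks are regular and \eqref{eq:window} holds. Generate each critical block of the word $\by$ from the pair $(f(\bx_\rho),\bz_\rho+\Lambda\bx_\rho)$, as in Lemma \ref{lem:cases}(b). Let $\tilde\by$ be generated in the same way, but with each $\Lambda\bx_\rho$ replaced by an independent uniform vector. Applying \eqref{eq:hiding} to one block at a time gives $(\by,\bc)\approx(\tilde\by,\bc)$.

The critical blocks of $\tilde\by$ are independent of the shares. By Lemma \ref{lem:cases}(a), so are its low blocks. Its high blocks involve fewer than $t_*$ shares. Thus $\tilde\by$ is independent of $\bc$, and
\begin{align*}
(\by,\bc)\approx(\tilde\by,\bc)\stackrel{\rm d}{=}(\tilde\by,\bc')\approx(\by,\bc')\,.
\end{align*}
The bounds on the advantage are uniform over the set of surviving outputs that we fixed. Without this conditioning, polynomial-size circuits therefore distinguish $(\by,\bc)$ from $(\by,\bc')$ with advantage $o(1)$.

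Now construct $\cR(\by)$, with its injection $\varphi$ and set $S$, as in Step 5 of the proof of Lemma \ref{lem:graph}. Pick a uniform vertex $U\notin S$. Let $\cR^+(\by,\bc)$ be obtained by joining $U$ to $\varphi(v_i,c_i)$ for all $i\in[d]$. By \eqref{eq:simulate}, this graph has law $\prob_{H_n^+,n}$, with planted set $S\cup\{U\}$. The construction is efficient, so polynomial-size circuits distinguish
\begin{align*}
\big(\cR^+(\by,\bc),S,U\big)\quad\text{from}\quad\big(\cR^+(\by,\bc'),S,U\big)
\end{align*}
with advantage $o(1)$.

Given $(\by,\varphi,U)$, the likelihood ratio of $\cR^+(\by,\bc')$ with respect to $\cR(\by)$ is $\prod_{i=1}^d\big(D_i/(q_0|\F|)\big)$, where $D_i$ is the number of neighbors of $U$ in $\varphi(\{v_i\}\times\F)$. Under $\cR(\by)$, the $D_i$ are independent ${\rm Bin}(|\F|,q_0)$ variables. Since $|\F|\ge m\gg d$, the second moment of this ratio is
\begin{align*}
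\Big(1+\frac{1-q_0}{q_0|\F|}\Big)^d=1+o(1)\,.
\end{align*}
Hence $(\cR^+(\by,\bc'),S,U)$ is within total variation distance $o(1)$ of $(\cR(\by),S,U)$.

In this last triple the graph has law $\prob_{H_n,n}$, which proves the claim about tests. Moreover, given the graph and $S$, the vertex $U$ is uniform outside $S$. So a polynomial-size circuit outputs $S\cup\{U\}$ under $\prob_{H_n^+,n}$ with probability at most $1/(n-k)+o(1)=o(1)$. \qed

\end{document}
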